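# SHARP BOUNDS ON THE NUMBER OF MULTIPLIERS IN EXTENDED FARKAS LEMMAS AND LAGRANGIAN DUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs in $\mathbb R^n$ with arbitrarily many proper convex constraints and an objective that is finite at some feasible point. Lower semicontinuity is not assumed, and $0\cdot\infty=0$. We prove that a Farkas certificate, when one exists, can be chosen with at most $2n$ nonzero multipliers. All $2n$ can be necessary, even for lower semicontinuous data satisfying the stable Farkas rule. For approaching the dual optimal value, and for certificates under Slater's condition, the sharp number is $\max\{n,2n-2\}$. The classical number $n$ suffices, without any constraint qualification, if every constraint is the restriction of a finite convex function to a convex set. For restricted range approximation from a complex Haar space of dimension $N$, with ranges described by proper convex functions, the sharp number is $3N+1$.

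**Key words.** convex inequality system, Farkas lemma, sparse multipliers, Lagrangian duality, restricted range approximation

**AMS Subject Classifications.** Primary, 90C34, 90C25; Secondary, 52A35, 41A29, 90C46

**1. Introduction.** An extended Farkas lemma derives a consequence of an infinite system from finitely many of its inequalities. We ask how many are needed for the problem

$$
\begin{aligned}&\text{Minimize}&&f(x),\\ &\text{s. t.}&&f_t(x)\le 0,\quad t\in T,\\ &&&x\in C.\end{aligned}\tag{1.1}
$$

Here $T$ is any index set, $C$ is a convex subset of $X=\mathbb R^n$ with $n\ge1$, and $f,f_t:X\to\mathbb R\cup\{+\infty\}$ are proper and convex. Let $A$ be the feasible set. Our only other standing assumption is that there is a point

$$x_0\in A\cap\operatorname{dom}f.\tag{1.2}$$

For a finitely supported family $\lambda=(\lambda_t)_{t\in T}$ of nonnegative numbers, put

$$\Phi_\lambda:=f+\delta_C+\sum_{t\in\operatorname{supp}\lambda}\lambda_tf_t,\tag{1.3}$$

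where $\delta_C$ is the indicator function of $C$. We call $|\operatorname{supp}\lambda|$ the *size* of $\lambda$. For $\alpha\in\mathbb R$, we call $\lambda$ an *$\alpha$-certificate* if $\Phi_\lambda\ge\alpha$ on $X$.

The *Farkas rule* asserts that an $\alpha$-certificate exists whenever $f\ge\alpha$ on $A$. It is *stable* if it holds for $f+p$ for all $p\in X^*$. Fang, Li and Ng [7] introduced two constraint qualifications, the conical $(EHP)_f$ and the weaker conical $(WEHP)_f$. They showed that the latter is equivalent to the stable Farkas rule and to strong stable Lagrangian duality [7, Theorems 4.5 and 5.2]. Their hypothesis therefore cannot be weakened. Their conclusion, however, gives no bound on the size of a certificate. In infinite dimensions no uniform bound exists, even for linear data. We determine the best bounds in finite dimensions.

The familiar bounds in semi-infinite programming are $n$ and $n+1$. They come from the theorems of Helly and Carathéodory; see Levin [9], Ben-Tal, Rosinger and Ben-Israel [1], Borwein [2], Rockafellar [11, Theorem 21.3] and the survey [12]. These results concern finite-valued constraints, or use closedness, recession or interiority assumptions. More recently, Dinh, Goberna, López and Volle [5, 6] studied duals whose multipliers are supported in members of a prescribed family of finite sets. They characterized duality by closedness and convexity conditions, and showed that the restriction loses nothing if the family is directed and covers $T$ [5, Proposition 3.2]. That proposition does not apply to supports of bounded size in an infinite $T$.

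In the generality of [7], neither $n$ nor $n+1$ is enough. The following table gives the optimal bounds. In the rows about certificates, we assume that some $\alpha$-certificate exists and keep the same $\alpha$.

| Object | Additional assumption | Optimal bound on the size |
|---|---|---|
| certificate | none, or the conical $(WEHP)_f$ | $2n$ |
| certificate | Slater's condition | $\max\{n,2n-2\}$ |
| certificate | each $f_t$ is a finite convex function plus an indicator | $n$ |
| dual value | none, or the conical $(WEHP)_f$ | $\max\{n,2n-2\}$ |
| dual value | it is finite for all small linear perturbations of $f$ | $n$ |

All upper bounds hold without lower semicontinuity, and all are attained by lower semicontinuous (lsc) data. Under the conical $(EHP)_f$ the classical argument gives $n$. Thus passing from the first qualification of [7] to the second exactly doubles the worst-case size.

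Formula (1.3) uses the convention $0\cdot\infty=0$ of [5, 7], and this matters. If a selected constraint could impose its domain while having multiplier zero, then $n$ constraints would always suffice (Remark 3.1).

The inequality "size $\le 2n$" combines Carathéodory's argument with a dimension count of Steinitz type, as in Katchalski [8]. The lower bounds, the number $2n-2$, and the exchange argument behind the two bounds $n$ in the table appear to be new.

Section 2 fixes notation and recalls two classical lemmas. Section 3 develops the exchange argument. Certificates are treated in Section 4, and dual values and Slater's condition in Section 5. Section 6 concerns complex restricted range approximation, one of the motivating problems of [7].

**2. Notations and preliminary results.** We write $F:=f+\delta_C$, and $\mathbb R_+^{(T)}$ for the set of multipliers. Relative interior and affine hull are denoted by $\operatorname{ri}$ and $\operatorname{aff}$. For a finite set $I\subseteq T$, let

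$$D_I:=\operatorname{dom}F\cap\bigcap_{t\in I}\operatorname{dom}f_t .$$

Each $D_I$ contains $x_0$. With $h^*$ denoting the conjugate of $h$, the conical $(EHP)_f$ and $(WEHP)_f$ are, respectively, the identities

$$\operatorname{epi}(f+\delta_A)^*=\operatorname{epi}f^*+\operatorname{epi}\delta_C^*+\operatorname{cone}\bigcup_{t\in T}\operatorname{epi}f_t^*,\tag{2.1}$$

$$\operatorname{epi}(f+\delta_A)^*=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}\Phi_\lambda^*,\tag{2.2}$$

where $\operatorname{cone}$ is the convex conical hull. The dual value and its restricted versions are

$$v(D_f):=\sup_\lambda\,\inf_X\Phi_\lambda,\qquad v_m(D_f):=\sup_{|\operatorname{supp}\lambda|\le m}\,\inf_X\Phi_\lambda .$$

They are at most $f(x_0)$. For $0<\theta<1$ we have

$$\Phi_{\theta\lambda+(1-\theta)\mu}=\theta\Phi_\lambda+(1-\theta)\Phi_\mu.\tag{2.3}$$

Hence the set

$$Q:=\{p\in X^*:v(D_{f+p})>-\infty\}$$

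is convex. Our examples use the lsc convex function

$$\sigma(u):=\begin{cases}-\sqrt u,&u\ge0,\\+\infty,&u<0.\end{cases}$$

The first lemma restates the exact formula for the conjugate of a sum [11, Theorems 16.4 and 20.1].

LEMMA 2.1. *Let $h_0,\dots,h_m$ be proper convex functions on a finite-dimensional affine space, with $\sum h_i\ge\alpha$. Suppose that the sets $\operatorname{ri}\operatorname{dom}h_i$ have a common point, or that all $h_i$ are polyhedral and their domains have a common point. Then there are affine functions $a_i\le h_i$ with $\sum a_i\equiv\alpha$.*

The second is Carathéodory's reduction for a consistent linear system.

LEMMA 2.2. *Let $(a_t)_{t\in J}$ be finitely many affine functions on an affine space containing $x_0$, with $a_t(x_0)\le0$. For each $\lambda\in\mathbb R_+^J$ there is $\mu\in\mathbb R_+^J$ such that $\sum\mu_ta_t\ge\sum\lambda_ta_t$ and the linear parts of the $a_t$, $t\in\operatorname{supp}\mu$, are independent.*

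*Proof.* Suppose that $\sum\gamma_ta_t$ is a constant $c$ for some $\gamma\ne0$ supported in $\operatorname{supp}\lambda$. We can choose the sign of $\gamma$ so that $c\ge0$ and some $\gamma_t<0$. Indeed, if $c>0$, evaluation at $x_0$ forces a negative coordinate. Replace $\lambda$ by $\lambda+s\gamma$, with $s>0$ maximal subject to nonnegativity. The support shrinks and the sum does not decrease. Repeat. $\square$

REMARK 2.1. Suppose that (2.1) holds and $f\ge\alpha$ on $A$. Decomposing $(0,-\alpha)$ by (2.1) gives $\lambda\in\mathbb R_+^{(T)}$ and affine functions $a_t\le f_t$ with $F+\sum\lambda_ta_t\ge\alpha$. Lemma 2.2 then gives an $\alpha$-certificate of size at most $n$.

**3. An exchange argument.** A general certificate does not split into affine minorants as in Remark 2.1. We first show that a term can still be removed if the remaining terms keep their domains.

LEMMA 3.1. *Let $J$ be finite with $|J|>n$. Let $H$ and $h_t$, $t\in J$, be proper convex functions on $X$ such that*

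$$H(x_0)<\infty,\qquad h_t(x_0)\le0\quad(t\in J),\qquad H+\sum_{t\in J}h_t\ge\alpha.$$

*Then there are $u\in J$ and $\theta_t\ge0$ such that*

$$H(x)+\sum_{t\ne u}\theta_th_t(x)\ge\alpha\quad\text{for all }x\in\bigcap_{t\ne u}\operatorname{dom}h_t.\tag{3.1}$$

*Proof.* Let $Y\subset X$ be a finite set containing $x_0$. For each of the given functions $h$, the convex envelope of $h+\delta_Y$ is polyhedral, majorizes $h$, and agrees with $h$ on $Y$. Lemma 2.1, applied to these envelopes, gives affine functions $b^Y$ and $a_t^Y$ such that

$$b^Y\le H\ \text{ and }\ a_t^Y\le h_t\ \text{ on }Y,\qquad b^Y+\sum_ta_t^Y\equiv\alpha.$$

In particular,

$$a_t^Y(x_0)\le0,\qquad\sum_t|a_t^Y(x_0)|\le H(x_0)-\alpha.\tag{3.2}$$

Since $|J|>n$, there is $\gamma^Y\in\mathbb R^J$ with $\max_t|\gamma_t^Y|=1$ such that $\sum_t\gamma_t^Ya_t^Y$ is a constant $c^Y\ge0$. Direct the sets $Y$ by inclusion, and pass to a subnet along which $\gamma^Y\to\gamma$.

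Suppose first that $\gamma$ has a negative coordinate. Then $s^Y:=1/\max_t(-\gamma_t^Y)$ is eventually positive and bounded. Put $\theta_t^Y:=1+s^Y\gamma_t^Y$. We get

$$b^Y+\sum_t\theta_t^Ya_t^Y\equiv\alpha+s^Yc^Y\ge\alpha.$$

Suppose instead that $\gamma\ge0$. Then eventually $\max_t\gamma_t^Y=1$, and by (3.2),

$$0\le c^Y=\sum_t\gamma_t^Ya_t^Y(x_0)\le(H(x_0)-\alpha)\max_t\max\{-\gamma_t^Y,0\}\longrightarrow0 .$$

Put $\theta_t^Y:=1-\gamma_t^Y$. We get $b^Y+\sum_t\theta_t^Ya_t^Y\equiv\alpha-c^Y\to\alpha$.

In both cases $\theta^Y$ is eventually bounded and nonnegative, and has a zero coordinate. Pass to a further subnet along which $\theta^Y\to\theta$ and $\theta_u^Y=0$ for one fixed $u$. Let $x\in\operatorname{dom}H\cap\bigcap_{t\ne u}\operatorname{dom}h_t$. Eventually $x\in Y$, and then

$$H(x)+\sum_{t\ne u}\theta_t^Yh_t(x)\ge b^Y(x)+\sum_t\theta_t^Ya_t^Y(x).$$

Taking limits proves (3.1). $\square$

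REMARK 3.1. The lemma can be iterated, by replacing $h_t$ with the function equal to $\theta_th_t$ on $\operatorname{dom}h_t$ and to $+\infty$ elsewhere. Thus any $\alpha$-certificate yields a set $I$ with $|I|\le n$ and numbers $\theta_t\ge0$ such that $F+\sum_{t\in I}\theta_tf_t\ge\alpha$ on $D_I$. This need not be a certificate, because a domain may be needed although its multiplier is zero.

To avoid this difficulty, we set aside an affine part of each term. Its coefficient stays fixed until the rest of that term has been removed.

PROPOSITION 3.2. *Let $J$ be finite, let $h_t$ be proper and convex, and let $a_t$ be affine, with $h_t(x_0)\le0$ and $a_t(x_0)\le0$ for $t\in J$. Suppose that $F+\sum_{t\in J}(a_t+h_t)\ge\alpha$. Then there are disjoint sets $I,S\subseteq J$ with $|I|+|S|\le n$, and numbers $\theta_t\ge0$, such that*

$$F+\sum_{t\in I}(a_t+\theta_th_t)+\sum_{t\in S}\theta_ta_t\ge\alpha\quad\text{on }\bigcap_{t\in I}\operatorname{dom}h_t.\tag{3.3}$$

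*Proof.* Call a disjoint pair $(I,S)$ admissible if (3.3) holds for some $\theta\ge0$. The pair $(J,\emptyset)$ is admissible. Choose an admissible pair minimizing $2|I|+|S|$, and suppose that $|I|+|S|>n$.

Apply Lemma 3.1 with $H=F+\sum_{t\in I}a_t$. For $t\in I$ use the function equal to $\theta_th_t$ on $\operatorname{dom}h_t$ and to $+\infty$ elsewhere. For $t\in S$ use $\theta_ta_t$. Let $u$ be the index removed.

If $u\in S$, then $(I,S\setminus\{u\})$ is admissible. If $u\in I$, then $(I\setminus\{u\},S\cup\{u\})$ is admissible, with coefficient $1$ for $a_u$. Both contradict minimality. $\square$

DEFINITION 3.3. *A constraint $f_t$ is called tame if $f_t=g_t+\delta_{C_t}$, where $g_t:X\to\mathbb R$ is convex and $C_t$ is a convex set, not necessarily closed.*

This is the form of the constraints in [7, Examples 4.1, 4.2 and 5.1]. Treating the functions $g_t$ by Carathéodory's theorem and the sets $C_t$ by Helly's theorem would use $n$ indices for each. The next theorem shows that $n$ indices serve for both.

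THEOREM 3.4. *Suppose that some $\alpha$-certificate involves at most $q$ constraints that are not tame. Then there is an $\alpha$-certificate of size at most $n+q$. In particular, size $n$ suffices if all constraints are tame.*

*Proof.* Absorb the terms that are not tame into the objective, with their given multipliers. This preserves (1.2), so we may assume $q=0$.

Let $\lambda$ be the certificate and $J$ its support. Apply Lemma 2.1 to $F+\sum_{t\in J}\delta_{C_t}$ and the finite functions $\lambda_tg_t$. We obtain affine functions $a_t\le\lambda_tg_t$ with

$$F+\sum_{t\in J}(a_t+\delta_{C_t})\ge\alpha.$$

Here $a_t(x_0)\le\lambda_tf_t(x_0)\le0$. Apply Proposition 3.2 with $h_t=\delta_{C_t}$. Define $\mu_t=\lambda_t$ on $I$, $\mu_t=\theta_t\lambda_t$ on $S$, and $\mu_t=0$ elsewhere. Every point of $\operatorname{dom}\Phi_\mu$ lies in $\bigcap_{t\in I}C_t$, and at such a point $\Phi_\mu$ majorizes the left side of (3.3). Hence $\mu$ is an $\alpha$-certificate. $\square$

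**4. Extended Farkas lemmas.** For general constraints we first count the indices needed to determine the affine hull of the common domain. The next lemma is a stepwise form of known Helly-type results on dimensions of intersections [8]. We use it in the manner of facial reduction [3].

LEMMA 4.1. *Let $I\subseteq J\subseteq T$ be finite, with $\dim D_J<\dim D_I$. Let $B\subseteq J\setminus I$ be inclusion-minimal such that $j:=\dim D_I-\dim D_{I\cup B}$ is positive. Then $|B|\le j+1$.*

*Proof.* Translate so that $0\in\operatorname{ri}D_{I\cup B}$. Put $U=\operatorname{aff}D_I$ and $U'=\operatorname{aff}D_{I\cup B}$, and take interiors in $U$. Let $E$ range over $D_I$ and the sets $U\cap\operatorname{dom}f_t$, $t\in B$. Put

$$G_E:=\bigcup_{s>0}s\operatorname{int}E .$$

These convex sets have empty intersection. Otherwise, since each $E$ contains $0$, a small multiple of a common point would be interior to $D_{I\cup B}$.

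Each $G_E$ is invariant under translation by $U'$. Indeed, let $y\in\operatorname{int}E$ and $z\in U'$. Then $\varepsilon z\in E$ for some $\varepsilon>0$, so

$$\frac{\varepsilon}{1+\varepsilon}(y+z)=\frac{\varepsilon}{1+\varepsilon}\,y+\frac1{1+\varepsilon}\,\varepsilon z\in\operatorname{int}E.$$

By Helly's theorem in the $j$-dimensional space $U/U'$, at most $j+1$ of the $G_E$ already have empty intersection. Let $B'\subseteq B$ consist of the indices occurring among them. Then $D_{I\cup B'}$ has empty interior in $U$. Minimality gives $B'=B$. $\square$

PROPOSITION 4.2. *Suppose that an $\alpha$-certificate exists. Then there are disjoint finite sets $I,S\subseteq T$ with the following properties, where $M:=\operatorname{aff}D_I$ and $c:=n-\dim M$.*

(i) *The set $I$ is obtained from $\emptyset$ by successively adding minimal sets $B$ as in Lemma 4.1, and $|I|\le2c$.*

(ii) *For $t\in I\cup S$ there are numbers $\mu_t>0$ and affine functions $a_t$ on $M$, with $a_t\le f_t$ on $M$, such that $F+\sum_{t\in I\cup S}\mu_ta_t\ge\alpha$ on $M$.*

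(iii) *The linear parts of the $a_t$, $t\in S$, are independent. In particular, $c+|S|\le n$.*

*Moreover, every multiplier $\nu$ with $I\subseteq\operatorname{supp}\nu\subseteq I\cup S$ satisfies*

$$\Phi_\nu=+\infty\ \text{ off }M,\qquad\Phi_\nu\ge F+\sum_{t\in I\cup S}\nu_ta_t\ \text{ on }M.\tag{4.1}$$

*Thus $\mu$, extended by zero, is an $\alpha$-certificate of size $|I|+|S|$.*

*Proof.* Let $\lambda$ be an $\alpha$-certificate with support $J$. Starting from $\emptyset$, apply Lemma 4.1 until $\dim D_I=\dim D_J$. A step that lowers the dimension by $j$ adds at most $j+1\le2j$ indices. This proves (i).

The set $D_J$ has nonempty interior in $M$. Lemma 2.1 therefore applies to the restrictions of $F$ and $\lambda_tf_t$, $t\in J$, to $M$. It gives affine functions $a_t\le f_t$ on $M$ with $F+\sum_{t\in J}\lambda_ta_t\ge\alpha$ on $M$. Keep the coefficients indexed by $I$, and apply Lemma 2.2 to those indexed by $J\setminus I$. This gives (ii) and (iii). Finally, (4.1) holds because $\operatorname{dom}\Phi_\nu\subseteq D_I\subseteq M$. $\square$

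If a certificate exists, then $0\in Q$. In that case

$$V:=\{p\in X^*:\pm\varepsilon p\in Q\text{ for some }\varepsilon>0\}$$

is a subspace, namely the span of the smallest face of $Q$ containing $0$.

THEOREM 4.3. *Suppose that an $\alpha$-certificate exists. Put*

$$k:=\dim V,\qquad d:=\dim\Big(\operatorname{dom}F\cap\bigcap_{t\in T}\operatorname{dom}f_t\Big).$$

*Then there is an $\alpha$-certificate of size at most $k+\min\{k,n-d\}$. This number is at most $2k$ and at most $2n-d$.*

*Proof.* Use Proposition 4.2. Consider the functionals $p\in X^*$ whose restriction to $M$ has the form $\beta+\sum_{t\in S}\gamma_ta_t$ with real $\beta,\gamma_t$. By (iii), they form a space of dimension $c+|S|$.

For such a $p$ and small $|\varepsilon|$, obtain $\nu$ from $\mu$ by replacing $\mu_t$ with $\mu_t-\varepsilon\gamma_t$ for $t\in S$. By (ii) and (4.1), $\Phi_\nu+\varepsilon p\ge\alpha+\varepsilon\beta$. Hence $p\in V$, and so $c+|S|\le k$. Also $c\le n-d$. Therefore

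$$|I|+|S|\le2c+|S|\le k+c\le k+\min\{k,n-d\}.\qquad\square$$

Since $(p,-\alpha)\in\operatorname{epi}\Phi_\lambda^*$ means that $\lambda$ is an $\alpha$-certificate for $f-p$, we obtain the following sharpening of [7, Theorems 4.5 and 5.2] in $\mathbb R^n$.

COROLLARY 4.4. *The union in (2.2) is unchanged when restricted to multipliers of size at most $2n$. Consequently, the following statements are equivalent:*

(i) *The conical $(WEHP)_f$ holds.*

(ii) *The stable Farkas rule holds with certificates of size at most $2n$.*

(iii) *For every $p\in X^*$ there is $\lambda$ of size at most $2n$ with $\inf_A(f+p)=\inf_X(\Phi_\lambda+p)$.*

The next example attains both $n+q$ in Theorem 3.4 and $2n-d$ in Theorem 4.3.

EXAMPLE 4.1. Let $0\le q\le n$, and write the points of $C=X$ as $(x,y)\in\mathbb R^q\times\mathbb R^{n-q}$. Take $f(x,y)=\sum_ix_i-\sum_jy_j$ and the $n+q$ lsc constraints

$$\sigma(x_i)\le0,\qquad\delta_{(-\infty,0]}(x_i)\le0\quad(1\le i\le q),\qquad y_j\le0\quad(1\le j\le n-q).$$

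All but the $q$ constraints $\sigma(x_i)$ are tame. We have $A=\{0\}\times(-\infty,0]^{n-q}$ and $d=n-q$.

A linear function is bounded below on $A$ exactly when its coefficients of $y$ are nonpositive, and its infimum is then $0$. Cancel these coefficients with the constraints $y_j\le0$, and give the other constraints multiplier $1$. The resulting Lagrangian is the indicator of $\{x=0\}$. Thus the stable Farkas rule holds, and hence so does the conical $(WEHP)_f$.

Now let $\lambda$ be a $0$-certificate for $f$. On the $y_j$-axis, the inequality $\Phi_\lambda\ge0$ forces the multiplier of $y_j$ to be $1$. On the $x_i$-axis it reads

$$u+a\,\sigma(u)+b\,\delta_{(-\infty,0]}(u)\ge0\quad(u\in\mathbb R),$$

where $a,b$ are the two multipliers concerned. If $a=0$, this fails for $u<0$. If $a>0=b$, it fails for small $u>0$. So all $n+q$ multipliers are positive.

Taking $q=n$ shows that $2n$ is optimal in Corollary 4.4. Taking $q=0$ gives a linear program with $0\in\operatorname{int}Q$ and $v_{n-1}(D_f)=-\infty$. It satisfies Slater's condition, and it shows that none of our bounds $n$ can be lowered.

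Large certificates are not confined to exceptional objectives. A finite family of linear forms $(\ell_t)$ is a *positive basis* of $X^*$ if the inequalities $\ell_t(x)\ge0$ together force $x=0$, and no proper subfamily has this property (see Davis [4]).

PROPOSITION 4.5. *Let $(\ell_t)_{t\in T}$ be a positive basis, $f_t=\sigma\circ\ell_t$ and $C=X$. Let $f$ be finite, convex and differentiable at $0$. Suppose that $\nabla f(0)$ lies in no proper subspace of $X^*$ spanned by a (possibly empty) subfamily of $(\ell_t)$. Then $A=\{0\}$, the conical $(WEHP)_f$ holds, and the $f(0)$-certificates are exactly the multipliers with support $T$.*

*Proof.* Clearly $A=\{0\}$. If $\operatorname{supp}\lambda=T$, then $\Phi_\lambda=f+\delta_A$. So $\lambda$ is an $f(0)$-certificate and (2.2) holds.

Suppose that an $f(0)$-certificate $\lambda$ has support $J\ne T$. Then the cone $D_J$ is not $\{0\}$. For $x\in D_J$ and $\varepsilon>0$,

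$$f(\varepsilon x)-f(0)\ge\sqrt\varepsilon\sum_{t\in J}\lambda_t\sqrt{\ell_t(x)}.$$

The left side is $O(\varepsilon)$, so $\ell_t(x)=0$ for all $t\in J$. Hence $D_J=\bigcap_{t\in J}\ker\ell_t$, and $f\ge f(0)$ on this nonzero subspace. It follows that $\nabla f(0)$ lies in the proper subspace spanned by $(\ell_t)_{t\in J}$, a contradiction. $\square$

In particular, for the system $\sigma(\pm x_i)\le0$, $1\le i\le n$, every dual optimal solution has size $2n$ for almost every linear objective.

**5. Lagrangian dualities.** We now ask how many multipliers are needed to approach the dual value, without necessarily attaining it. No assumption is made about the duality gap.

THEOREM 5.1. *If $0\in\operatorname{ri}Q$, then $v_n(D_f)=v(D_f)$.*

*Proof.* Let $\alpha<v(D_f)$, and choose $\lambda$ with $\inf\Phi_\lambda>\alpha$. Choose $p_1,\dots,p_r\in Q$ whose convex hull is a neighborhood of $0$ in $\operatorname{span}Q$. For each $j$ choose $\lambda^j$ such that $\Phi_{\lambda^j}+p_j$ is bounded below. Let $J$ be the union of the supports of $\lambda,\lambda^1,\dots,\lambda^r$.

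Every proper convex function on $\mathbb R^n$ has an affine minorant, so we may fix affine functions $b_t\le f_t$ for $t\in J$. Since $\Phi_\lambda+f_t-b_t\ge\alpha$, the linear part of $-b_t$ belongs to $Q$. For small $\eta>0$, the linear part of $\eta\sum_{t\in J}b_t$ is therefore a convex combination of the $p_j$. Let $\nu$ be the same convex combination of the $\lambda^j$. By (2.3), $\Phi_\nu+\eta\sum_{t\in J}b_t$ is bounded below.

For small $\varepsilon\in(0,1)$, the multiplier $\kappa:=(1-\varepsilon)\lambda+\varepsilon\nu$ is supported in $J$ and satisfies

$$\Phi_\kappa+\varepsilon\eta\sum_{t\in J}b_t=(1-\varepsilon)\Phi_\lambda+\varepsilon\Big(\Phi_\nu+\eta\sum_{t\in J}b_t\Big)\ge\alpha.$$

Apply Proposition 3.2 with $a_t=\varepsilon\eta b_t$ and $h_t=\kappa_tf_t$. Define

$$\mu_t:=\varepsilon\eta+\theta_t\kappa_t\quad(t\in I),\qquad\mu_t:=\varepsilon\eta\,\theta_t\quad(t\in S),$$

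and $\mu_t:=0$ elsewhere. Since $\mu$ is positive on $I$, we have $\operatorname{dom}\Phi_\mu\subseteq\bigcap_{t\in I}\operatorname{dom}h_t$. On its domain, $\Phi_\mu$ majorizes the left side of (3.3). Hence $v_n(D_f)\ge\alpha$. $\square$

The points of $Q$ left out by Theorem 5.1 lie in faces of dimension less than $n$. There Theorem 4.3 saves two multipliers.

THEOREM 5.2. *For $m=\max\{n,2n-2\}$, one has $v_m(D_f)=v(D_f)$.*

*Proof.* If $0\notin Q$, both sides are $-\infty$. If $0\in\operatorname{int}Q$, use Theorem 5.1. Otherwise $V\ne X^*$, by convexity of $Q$. Theorem 4.3 then replaces each $\alpha$-certificate by one of size at most $2\dim V\le2n-2$. $\square$

With one multiplier fewer, the loss can be infinite even under strong stable duality. Example 4.1 with $q=0$ shows this for $n=1$, and the next example covers $n\ge2$.

EXAMPLE 5.1. Write the points of $X$ as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $C=\{y\ge0\}$ and $f(x,y)=\sum_ix_i$. For $1\le i\le n-1$, take the lsc sublinear constraints

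$$f_i(x,y)=\begin{cases}-\sqrt{x_iy},&x_i\ge0,\ y\ge0,\\+\infty,&\text{otherwise},\end{cases}\qquad f_{-i}(x,y)=\delta_{(-\infty,0]}(x_i).$$

Then $A=\{0\}\times[0,\infty)$. If all $2n-2$ multipliers are positive, then $\Phi_\lambda=f+\delta_A$. So the conical $(WEHP)_f$ holds and $v(D_f)=0$.

Let $e_i$ be the $i$th unit vector. If $\lambda_i=0$, then $\Phi_\lambda(-se_i,0)=-s$ for $s>0$. If $\lambda_i>0=\lambda_{-i}$, then $\Phi_\lambda(e_i,y)=1-\lambda_i\sqrt y$ for $y\ge0$. Consequently,

$$v_{2n-3}(D_f)=-\infty,\qquad v_{2n-2}(D_f)=0.$$

By *Slater's condition* we mean that $x_0$ in (1.2) can be chosen with $f_t(x_0)<0$ for all $t\in T$. It lowers the bound $2n$ for certificates, but in general not to $n$.

THEOREM 5.3. *Assume Slater's condition. If an $\alpha$-certificate exists, then there is one of size at most $\max\{n,2n-2\}$.*

*Proof.* If $\alpha<v(D_f)$, apply Theorem 5.2. So let $\alpha=v(D_f)$, and use Proposition 4.2. We may assume $|I|+|S|>\max\{n,2n-2\}$. Then $I\ne\emptyset$. The inequalities $|I|\le2c$ and $c+|S|\le n$ leave only the cases

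$$(c,|S|)=(n,0)\quad\text{and}\quad(c,|S|)=(n-1,1).$$

In both, $|S|=\dim M$. Fix $u\in I$. By (iii) we can write $a_u=\beta+\sum_{t\in S}\gamma_ta_t$ on $M$.

Add $\varepsilon$ to $\mu_u$ and subtract $\varepsilon\gamma_t$ from $\mu_t$ for $t\in S$. By (4.1), the result is an $(\alpha+\varepsilon\beta)$-certificate as long as it is nonnegative, and positive on $I$. This allows small $\varepsilon$ of either sign. Since $\alpha=v(D_f)$, we get $\beta=0$.

All the numbers $a_t(x_0)$, including $a_u(x_0)$, are negative. Hence $S$ is not empty, so $S=\{s\}$, and $\gamma_s>0$. The choice $\varepsilon=\mu_s/\gamma_s$ gives an $\alpha$-certificate with support $I$, and $|I|\le2c=2n-2$. $\square$

EXAMPLE 5.2. Let $n\ge2$, with $X$ and $C$ as in Example 5.1. Take $f(x,y)=\sum_ix_i+y$ and the constraints

$$\sigma(x_i)-y\le0,\qquad\delta_{(-\infty,0]}(x_i)-y\le0\qquad(1\le i\le n-1).$$

Slater's condition holds at $(0,1)$, and the optimal value is $0$. Any positive multipliers with sum at most $1$ form a $0$-certificate. Restricting to $y=0$ and arguing as in Example 4.1 shows that every $0$-certificate has size $2n-2$.

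**6. Applications to restricted range approximation.** Let $Z$ be a compact Hausdorff space, and let $P$ be a subspace of complex dimension $N\ge1$ of the complex space $C(Z)$. Given $\psi\in C(Z)$ and proper convex functions $G_t:\mathbb C\to\mathbb R\cup\{+\infty\}$, consider

$$
\begin{aligned}&\text{Minimize}&&\|\psi-x\|_\infty,\\ &\text{s. t.}&&G_t(x(t))\le0\quad(t\in Z),\qquad x\in P.\end{aligned}\tag{6.1}
$$

Such problems are studied in [10, 13], and they are one reason given in [7] for dropping lower semicontinuity. We assume that (6.1) is feasible and regard it as an instance of (1.1) with $n=2N$. Theorem 3.4 bounds the size of certificates by $2N$ when the $G_t$ are tame.

The space $P$ is a *Haar space* if the evaluations at any $N$ distinct points are linearly independent over $\mathbb C$. For general $G_t$, this condition leads to a different constant.

THEOREM 6.1. *Suppose that (6.1) is feasible and has an $\alpha$-certificate. Then it has one of size at most $4N$, and one of size at most $3N+1$ if $P$ is a Haar space. For every $N$, both bounds are attained by problems with $Z$ finite, all $G_t$ lsc, and the conical $(WEHP)_f$.*

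*Proof.* The bound $4N$ follows from Theorem 4.3.

Let $P$ be a Haar space, and let $\emptyset=I_0\subset\dots\subset I_r=I$ be the chain in Proposition 4.2(i). Let $c_i$ be the real codimension of $D_{I_i}$, and put $m_i:=|I_i|-c_i$. The $c_i$ increase strictly, $c_0=m_0=0$, and $m_i\le m_{i-1}+1$ by Lemma 4.1. The certificate has size

$$|I|+|S|\le|I|+2N-c_r=2N+m_r.$$

It suffices to prove $m_r\le N+1$. We may suppose $m_r>0$. Let $i$ be the first index with $m_i=1$.

Assume that $|I_i|\le N$. For every $J\subseteq I_i$, evaluation maps $P$ onto $\mathbb C^J$, and so

$$\operatorname{codim}D_J=\sum_{t\in J}\operatorname{codim}\operatorname{dom}G_t .$$

Each minimal set added in the first $i$ steps is then a singleton. This gives $m_i\le0$, a contradiction. Therefore $c_i=|I_i|-1\ge N$. At most $N$ steps remain, and hence $m_r\le N+1$.

We turn to sharpness. Suppose that $(\varphi_t)_{t\in T_0}$ are complex linear forms on $\mathbb C^N$ whose real parts form a positive basis of the real dual. Choose a further form $\varphi_*$ outside all proper complex subspaces spanned by subfamilies of $(\varphi_t)$. Require also that $\operatorname{Re}\varphi_*$ lie outside all proper real subspaces spanned by subfamilies of $(\operatorname{Re}\varphi_t)$. Only finitely many proper subspaces are excluded, so this is possible. Put

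$$Z=T_0\cup\{*\},\qquad P=\{t\mapsto\varphi_t(z):z\in\mathbb C^N\}.$$

Let $G_t(\zeta)=\sigma(\operatorname{Re}\zeta)$ and $\psi(t)=0$ for $t\in T_0$, and let $G_*=0$ and $\psi(*)=1$. Near $z=0$ the objective equals $|1-\varphi_*(z)|$, with gradient $-\operatorname{Re}\varphi_*$ at $0$. By Proposition 4.5, the conical $(WEHP)_f$ holds and the least size of a $1$-certificate is $|T_0|$. Moreover, $P$ is a Haar space if any $N$ of the $\varphi_t$, $t\in T_0$, are independent.

The $4N$ forms $\pm z_j$, $\pm\mathrm iz_j$ give the first example. For the second, put $z_0:=-(z_1+\dots+z_N)$ and take the $3N+1$ forms

$$z_0,\dots,z_N,\qquad\varphi_j^+:=-\mathrm iz_j+\sum_{l=1}^Nr_{jl}z_l,\qquad\varphi_j^-:=w_j-\varphi_j^+\quad(1\le j\le N),\tag{6.2}$$

where $w_j:=-\sum_{l=2}^Ns_{jl}z_l$, $r_{jl}\in\mathbb R$ and $s_{jl}>0$.

Write $u_l=\operatorname{Re}z_l$ and $y_j=\operatorname{Re}\varphi_j^+$. Then $(u_1,\dots,u_N,y_1,\dots,y_N)$ are real coordinates on $\mathbb C^N$, and the real parts of (6.2) are

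$$u_0,\dots,u_N,\qquad y_j,\qquad-\sum_{l=2}^Ns_{jl}u_l-y_j .$$

If all are nonnegative, then $u=0$, because $\sum_{l=0}^Nu_l=0$, and hence $y=0$. If one of the two forms containing $y_j$ is omitted, there is a nonzero solution on the $y_j$-axis. If $u_l$ is omitted, take $y=0$, $u_l=-1$, $u_{l'}=1$ for one $l'\in\{0,1\}\setminus\{l\}$, and all other $u$'s zero. This is a nonzero solution of the remaining inequalities. So the real parts form a positive basis.

It remains to choose the parameters so that any $N$ of the forms (6.2) are independent. Consider a selection consisting of $a$ of the forms $z_l$, of $b$ complete pairs $\varphi_j^\pm$, and of $N-a-2b$ unpaired forms. Its determinant is a polynomial in the $r_{jl}$ and $s_{jl}$. To see that this polynomial is nonzero, allow complex parameters. Then the $\varphi_j^+$ are arbitrary forms, and the $w_j$ are arbitrary elements of the $(N-1)$-dimensional space spanned by $z_2,\dots,z_N$.

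The $a$ selected forms $z_l$ are independent. If $b\ge1$, then $a+b\le N-1$, so the $b$ corresponding forms $w_j$ can be chosen successively to preserve independence. Each complete pair spans the same space as $w_j$ and $\varphi_j^+$. We can now choose the $\varphi_j^+$ so that the whole selection is a basis.

The product of these finitely many determinants is therefore a nonzero polynomial. It cannot vanish on the whole open set of real parameters with $s_{jl}>0$. At a point of this set where it does not vanish, we obtain a Haar space for which $3N+1$ multipliers are necessary. $\square$

#### REFERENCES

[1] A. Ben-Tal, E. E. Rosinger and A. Ben-Israel, *A Helly-type theorem and semi-infinite programming*, in Constructive Approaches to Mathematical Models, Academic Press, New York, 1979, pp. 127–135.

[2] J. M. Borwein, *Direct theorems in semi-infinite convex programming*, Math. Program., 21 (1981), pp. 301–318.

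[3] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[4] C. Davis, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[5] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality*, arXiv:2106.01662.

[6] N. Dinh, M. A. Goberna, M. A. López and M. Volle, *Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality*, arXiv:2106.09299.

[7] D. H. Fang, C. Li and K. F. Ng, *Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming*, SIAM J. Optim., 20 (2009), pp. 1311–1332.

[8] M. Katchalski, *The dimension of intersections of convex sets*, Israel J. Math., 10 (1971), pp. 465–470.

[9] V. L. Levin, *Application of E. Helly's theorem to convex programming, problems of best approximation and related questions*, Math. USSR-Sb., 8 (1969), pp. 235–247.

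[10] C. Li and K. F. Ng, *On best restricted range approximation in continuous complex-valued function spaces*, J. Approx. Theory, 136 (2005), pp. 159–181.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] A. Shapiro, *Semi-infinite programming, duality, discretization and optimality conditions*, Optimization, 58 (2009), pp. 133–161.

[13] G. S. Smirnov and R. G. Smirnov, *Best uniform approximation of complex-valued functions by generalized polynomials having restricted ranges*, J. Approx. Theory, 100 (1999), pp. 284–303.
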